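# Nesterov Momentum with Buffer: Resonance and the Critical Buffer Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buffered training takes many gradient steps on each block of data loaded into memory. We study what happens in linear regression when Nesterov momentum is carried from one buffer to the next. The swaps can make the algorithm diverge, even though it converges on every single buffer and all buffers are nearly alike. Let $p$ be the dimension, $\kappa$ the condition number used for tuning, and $D$ the number of steps per buffer. For independent Gaussian buffers and $D\le\sqrt\kappa$, we prove matching upper and lower bounds of order $p\min\{D,\sqrt\kappa/D\}$ on the buffer size needed for stability. Moderate reuse is therefore more dangerous than either no reuse or heavy reuse. Stability for every $D$ requires a buffer of order $p\kappa^{1/4}$, which rises to $p\kappa^{1/2}$ when two fixed buffers alternate. Above these thresholds the accelerated rate is retained.

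**KEYWORDS**: Buffered mini-batch gradient descent, Nesterov momentum, Parametric resonance, Mean-square stability, Dwell time

## 1 Introduction

When a dataset does not fit in memory, reading it can take longer than computing with it. A common remedy is to reuse the data already loaded (Choi et al., 2019). The buffered mini-batch gradient descent (BMGD) algorithm of Qi et al. (2023) loads $N_0$ observations and runs $T$ epochs of $M$ steps on them before moving on. For linear regression, their Theorem 1 gives convergence for every $T$, under a learning rate condition that does not involve $T$. Their experiments also use a buffered Nesterov accelerated gradient (BNAG) method, for which no theory is given. This raises a question: **how large must the buffer be for Nesterov momentum to survive being reused on it?**

Much is known when every step uses a fresh mini-batch. Bollapragada et al. (2022) and Garg and Dereziński (2026) give batch sizes that preserve acceleration, and Wang et al. (2026) derive an exact stability criterion. These analyses use independence between steps, which buffering destroys. Agarwal et al. (2020) analyze Nesterov's method with repeated batches, but let the learning rate decrease with the number of repetitions. Sharma et al. (2026) study momentum applied once per block of inner steps, which is a different recursion.

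It is also known that momentum can fail when the Hessian varies. Assran and Rabbat (2020) construct a divergent finite sum whose components have very different curvatures. The closest work is Banman et al. (2022), who identify *parametric resonance* as a cause of divergence of heavy-ball momentum under covariate shift. They give a Floquet criterion for a periodic differential equation, evaluate it numerically, and observe the effect under random shifts as well. They leave analytic stability bounds open. The resonance mechanism used below is theirs.

We show that no covariate shift is needed, because the sampling error of a reused buffer is enough, and we determine the threshold up to constants. To our knowledge, this is the first sharp stability threshold for momentum as a function of data reuse. The main difficulty is the upper bound, since buffer Hessians do not commute and the iterate becomes correlated with the current buffer. The classical dwell-time argument (Morse, 1996) loses a factor $1+O(\delta)$ at each swap, where $\delta$ is the relative difference between Hessians. We show that independent buffers lose only $\cosh\delta=1+O(\delta^2)$.

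Section 2 describes the algorithm, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Methodology

### 2.1 The basic ideas

We begin with a heuristic. Write the momentum as $\beta=(1-\gamma)/(1+\gamma)$, and let $\lambda$ be the learning rate times a Hessian eigenvalue. In that direction Nesterov's method behaves like an oscillator of frequency $\sqrt\lambda$. It loses a fraction of order $\gamma+\lambda$ of its energy per step, where the second term is the Hessian-driven damping studied by Shi et al. (2022).

If a buffer is kept for $D$ steps, the swaps resonate with the directions in which $\lambda\approx D^{-2}$. These lose a fraction $D^{-1}+\gamma D$ of their energy per buffer. We therefore define
$$\tau(D)=\frac1{D^{-1}+\gamma D}.\tag{2.1}$$
Changing the stiffness by a relative amount $\delta$ supplies energy of order $\delta$ if the changes are periodic, and of order $\delta^2$ if they are random. For sample Hessians, $\delta^2\approx p/N_0$. This suggests the critical sizes $p\tau^2$ and $p\tau$, respectively.

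### 2.2 Buffered Nesterov accelerated gradient

Consider the loss $(Y_i-X_i^\top\theta)^2/2$ with $X_i\in\mathbb R^p$. Each buffer has $N_0=Mn$ observations and is used for $D=TM$ consecutive steps. At step $t$ we draw a uniformly random subset of size $n$ from the current buffer, independently of earlier draws. With $\mathcal L_t$ its average loss, the update is
$$\vartheta_t=\theta_t+\beta(\theta_t-\theta_{t-1}),\qquad \theta_{t+1}=\vartheta_t-\alpha\dot{\mathcal L}_t(\vartheta_t).\tag{2.2}$$
The momentum is not reset at a swap. Qi et al. instead partition the buffer in each epoch. The two rules coincide when $M=1$.

Two ways of generating buffers are of particular interest. With a **fixed partition**, $K$ buffers are visited cyclically, as in Section 3.1 of Qi et al. With **independent buffers**, the buffers are i.i.d. This covers fresh data, independent subsamples of one dataset, and independent augmentations of one dataset. Qi et al. run BNAG on such re-augmented buffers.

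## 3 Theoretical Results

### 3.1 Convergence analysis for general designs

#### 3.1.1 Linear system

Let $x_t$ be the difference between two runs of (2.2) that use the same mini-batches. With noiseless responses, the estimation error is such a difference. Put $w_t=\gamma x_t+(1-\gamma)(x_t-x_{t-1})$ and $z_t=(x_t,w_t)$. If $B$ is $\alpha$ times the Hessian used in a step, that step is the linear map $z\mapsto F(B)z$ given by
$$y=\frac{x+w}{1+\gamma},\qquad F(B)z=\big(y-By,\ (1-\gamma)w+\gamma^2y-By\big).\tag{3.1}$$
The convergence factor per buffer is
$$\varrho=\sup_{z_0}\limsup_{k\to\infty}\big(\mathbb E|z_{kD}|^2\big)^{1/k}.$$
For a fixed partition, the expectation is conditional on the data. The algorithm forgets its initial value if $\varrho<1$, and is unstable if $\varrho>1$.

Let $A_k$ be $\alpha$ times the Hessian of the $k$-th buffer visited. Throughout, $c$ and $C$ denote positive absolute constants whose values may change. We use the following conditions.

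- **(A1)** (Similar buffers) There are a fixed matrix $A$ with $2\gamma^2I\preceq A\preceq I/4$ and a number $0<\delta\le1/2$ such that $e^{-\delta}A\preceq A_k\preceq e^\delta A$ for all $k$.
- **(A2)** (Mini-batch noise) A step on buffer $k$ uses $A_k^{1/2}(I+W)A_k^{1/2}$. Given the buffers, the matrices $W$ are independent across steps, and their law depends only on the current buffer. They satisfy $\mathbb EW=0$ and $\mathbb EW^2\preceq\eta I$, where $\eta\le1/20$ is a small absolute constant.
- **(A3)** (Independence) The buffers are i.i.d.
- **(A4)** (Sign symmetry) In some fixed orthonormal basis, $SA_kS$ has the same law as $A_k$ for every diagonal matrix $S$ with entries $\pm1$.

Under (A1) and (A2), staying on any one buffer forever gives $\varrho\le(1-\gamma)^D$. Any instability is therefore caused by the swaps.

#### 3.1.2 Numerical convergence

**Theorem 1 (Arbitrary order).** *Assume (A1) and (A2). If $\delta\le c(\sqrt\gamma+\gamma D)$, then $\varrho\le e^{-\gamma D/2}$.*

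This baseline follows from standard dwell-time and perturbation arguments. For independent buffers, $\delta$ can be replaced by $\delta^2$.

**Theorem 2 (Independent buffers).** *Assume (A1)–(A3). Then:*

*(a) $\varrho\le(1-\gamma)^D\cosh\delta$;*

*(b) $\varrho\le(1-\gamma)^D+C\delta^4D$;*

*(c) $\varrho\le e^{-\gamma D}$, provided that (A4) holds, $\gamma D\le1$ and $\delta^2D\le c$.*

*Consequently, $\varrho\le e^{-\gamma D/2}$ whenever $\delta^2\le c(\sqrt\gamma+\gamma D)$. Under (A4), the same holds whenever $\delta^2\le c/\tau(D)$.*

Part (a) handles long visits, and parts (b) and (c) handle short ones. None of the bounds depends on $p$, and the Hessians need not commute.

### 3.2 Critical buffer size for Gaussian designs

Let $X_i\sim N(0,\Sigma)$. Call $\Sigma$ *admissible* if $2\gamma^2I\preceq\alpha\Sigma\preceq I/4$. Fix $\gamma$, $T$ and $M$, and let $p\to\infty$ with
$$N_0/p\to q\ge C_0M,\qquad s=q^{-1/2},$$
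where $C_0\ge100$ is a large absolute constant. Each mini-batch thus holds a large multiple of $p$ observations.

Call a buffer *regular* if $e^{-3s}\alpha\Sigma\preceq A_k\preceq e^{3s}\alpha\Sigma$ and all its observations satisfy $|\Sigma^{-1/2}X_i|^2\le2p$. This has probability tending to one. We condition every buffer on being regular, so that divergence cannot be blamed on a rare bad buffer.

**Theorem 3 (Independent Gaussian buffers).** *For all sufficiently large $p$:*

*(a) If $q\ge C\tau(D)$, then $\varrho\le e^{-\gamma D/2}$ for every admissible $\Sigma$.*

*(b) If $q\le c\tau(D)$, then $\lambda=(\pi/2D)^2$ lies in $[2\gamma^2,1/4]$. Moreover, $\varrho\ge1+1/(25q)$ for any admissible sequence $\Sigma$ in which all but $o(p)$ eigenvalues of $\alpha\Sigma$ equal $\lambda$.*

*(c) In case (b), if $\alpha\Sigma=\lambda I$ and $M=1$, then $|z_{kD}|$ grows exponentially almost surely from every $z_0\ne0$.*

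The required buffer size rises linearly in $D$, peaks near $D=\gamma^{-1/2}$, and then falls like $1/(\gamma D)$. Part (b) allows eigenvalues at both ends of the admissible interval. The instability therefore occurs even when $\alpha$ and $\beta$ are tuned to the true condition number.

**Theorem 4 (Fixed Gaussian partition).** *With probability tending to one:*

*(a) For any fixed $K$ and any admissible $\Sigma$, if $q\ge C\min\{\gamma^{-1},(\gamma D)^{-2}\}$, then $\varrho\le e^{-\gamma D/2}$.*

*(b) For $K=2$ and a suitable admissible $\Sigma$, if $q\le c\tau(D)^2$, then $\varrho\ge1+s/40$.*

The two parts match for all $D\ge\gamma^{-1/2}$. In particular, the conclusion of Theorem 1 of Qi et al. can fail for BNAG when $N_0/p$ is arbitrarily large, provided $\gamma$ is small enough.

To summarize, suppose $\mu I\preceq\Sigma\preceq LI$ and $\kappa=L/\mu$. Take $\alpha=1/(4L)$, $\gamma=(8\kappa)^{-1/2}$ and $M=1$. Within the range $q\ge C_0$, stability for all such $\Sigma$ requires the following buffer sizes.

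| Method and buffers | Reuse | Order of $N_0/p$ |
|---|---|---|
| BMGD, any order | every $T$ | $1$ |
| BNAG, independent | a given $T$ | $\max\{1,\min(T,\sqrt\kappa/T)\}$ |
| BNAG, independent | every $T$ | $\kappa^{1/4}$ |
| BNAG, fixed partition with $K=2$ | every $T$ | $\kappa^{1/2}$ |

The first row holds because, under (A1) and (A2), each step without momentum contracts $\mathbb E|x|^2$ by the factor $1-\gamma^2$. The other rows follow from Theorems 3 and 4, since $\max_D\tau(D)$ is of order $\gamma^{-1/2}$.

The theorems also give a design rule. Suppose each mini-batch holds $Cp$ observations. Then every $T$ is safe if independent buffers hold at least $\gamma^{-1/2}$ mini-batches, or if fixed buffers hold at least $\gamma^{-2/3}$.

## 4 Concluding remarks

Without momentum, the number of buffer epochs has no effect on stability in our setting. With Nesterov momentum, it determines which directions resonate, and the buffer must be enlarged accordingly.

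The results concern quadratic losses, and the constants are not optimized. Three cases remain open. First, we do not treat reshuffling within a buffer when $M>1$. Second, repartitioning the whole sample in each iteration is covered only by Theorem 1. Third, for a given $D<\gamma^{-1/2}$, we have not found the sharp threshold for a fixed partition, or for independent buffers without (A4).

## Appendix A. Proofs

### A.1 Preliminaries

For $B\succ0$, let $\|z\|_B^2=|x|^2+w^\top B^{-1}w$. We use the same notation for a scalar $\nu$ in place of $B$, and for the induced operator norm. The next lemma uses Nesterov's usual potential and keeps the terms that are normally discarded.

**Lemma 1.** *Let $\gamma\le1/2$, $\gamma^2\le\nu\le1/2$ and $z\in\mathbb R^2$. Then*
$$\|F(\nu)z\|_\nu^2\le(1-\gamma)\|z\|_\nu^2-\tfrac12\nu y^2,\qquad \|F(\nu)\|_\nu^2\le1-\gamma-\nu/8.$$

*Proof.* Put $d=y-x$, so that $x=y-d$ and $w=\gamma y+d$. The new state is $\big((1-\nu)y,\ (\gamma-\nu)y+(1-\gamma)d\big)$. Expanding gives
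$$\nu\|F(\nu)z\|_\nu^2=(1-\gamma)\nu\|z\|_\nu^2-\{\nu^2(1-\nu)+\gamma(\nu-\gamma^2)\}y^2-(1-\gamma)(\gamma+\nu)d^2.$$
Hence $\|F(\nu)z\|_\nu^2\le(1-\gamma)\|z\|_\nu^2-(\nu y^2+d^2)/2$. Finally, $\nu\|z\|_\nu^2=\nu(y-d)^2+(\gamma y+d)^2\le4(\nu y^2+d^2)$. ∎

By diagonalization, the first inequality holds for matrices $\gamma^2I\preceq B\preceq I/2$, with $|B^{1/2}y|^2$ in place of $\nu y^2$. Under (A1), every $A_k$ has spectrum in $[1.2\gamma^2,0.42]$.

Replacing $B$ by $B^{1/2}(I+W)B^{1/2}$ subtracts $(u,u)$ from the new state, where $u=B^{1/2}WB^{1/2}y$. This term satisfies
$$\|(u,u)\|_B^2\le\tfrac32|WB^{1/2}y|^2.\tag{A.1}$$

Now consider one visit, starting from a fixed $z_0$, to a buffer with scaled Hessian $B$. Let $z_t^B=F(B)^tz_0$ and $r_t=z_t-z_t^B$, and let $y_t^B$ and $y_t^r$ be the corresponding values of $y$. Define
$$\mathcal D(z_0)=\mathbb E\sum_{t<D}(1-\gamma)^{D-1-t}|B^{1/2}y_t^B|^2.$$

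**Lemma 2.** *Under (A1) and (A2), $r_D$ has mean zero given the buffer, and*
$$\mathbb E\|z_D^B\|_B^2\le(1-\gamma)^D\mathbb E\|z_0\|_B^2-\tfrac12\mathcal D,\qquad \mathbb E\|r_D\|_B^2\le\tfrac32\eta\mathcal D.$$

*Proof.* The first inequality iterates Lemma 1. For the rest, condition on the buffer. We have $r_{t+1}=F(B)r_t-(u_t,u_t)$, where $u_t$ has mean zero given the past. So $r_t$ has mean zero, and Lemma 1 and (A.1) give
$$\mathbb E\|r_{t+1}\|_B^2\le(1-\gamma)\mathbb E\|r_t\|_B^2-\tfrac12\mathbb E|B^{1/2}y_t^r|^2+\tfrac32\eta\big(\mathbb E|B^{1/2}y_t^r|^2+|B^{1/2}y_t^B|^2\big).$$
The terms in $y_t^r$ have a nonpositive sum. Drop them and iterate. ∎

### A.2 Proof of Theorem 1

Condition on the sequence of buffers. By Lemma 2, a visit contracts $\mathbb E\|z\|_{A_k}^2$ by $(1-\gamma)^D$. Passing to the next buffer's norm costs at most $e^{2\delta}$. Thus $\varrho\le(1-\gamma)^De^{2\delta}$.

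Alternatively, keep the norm $\|\cdot\|_A$. By (A.1), replacing $A$ by $A_k$ moves the new state by at most $C\delta|A^{1/2}y|$. The mini-batch noise adds variance at most $\frac32\eta e^{2\delta}|A^{1/2}y|^2\le\frac14|A^{1/2}y|^2$. Since $|A^{1/2}y|\le C\|z\|_A$, the new state $z_+$ satisfies
$$\mathbb E\|z_+\|_A^2\le(1-\gamma)\|z\|_A^2-\tfrac14|A^{1/2}y|^2+C\delta\|z\|_A|A^{1/2}y|\le(1-\gamma+C\delta^2)\|z\|_A^2.$$
Use the first bound if $\gamma D\ge\sqrt\gamma$, and the second otherwise. ∎

### A.3 Proof of Theorem 2(a)

Let $\Psi_k(X)=\mathbb E(FXF^\top\mid\text{buffer }k)$, where $F$ is the random matrix of one step. Put $\Phi=\mathbb E\Psi_1^D$. By (A3), $\mathbb Ez_{kD}z_{kD}^\top=\Phi^k(z_0z_0^\top)$, so it suffices to bound the eigenvalues of $\Phi$.

Define $G_k=\operatorname{diag}(A_k^{1/2},A_k^{-1/2})$ and $\|X\|_{(k)}=\|G_k^{1/2}XG_k^{1/2}\|_F$.

*Step 1: $\Psi_k$ has norm at most $1-\gamma$ for $\|\cdot\|_{(k)}$.* Work in an eigenbasis of $B=A_k$, with eigenvalues $\nu_i$, and use the coordinates $G_k^{1/2}z$. By Lemma 1, $F(B)$ becomes a direct sum of $2\times2$ blocks with norms at most $\sigma_i=(1-\gamma-\nu_i/8)^{1/2}$. With $\mathbf B=\operatorname{diag}(B,B)$, the noise in a step becomes $-\mathbf B^{1/4}V\mathbf B^{1/4}$, where
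$$V=\frac1{1+\gamma}\begin{pmatrix}B^{1/2}\\ I\end{pmatrix}W\begin{pmatrix}I&B^{1/2}\end{pmatrix}.$$
Both $\mathbb EV^\top V$ and $\mathbb EVV^\top$ are at most $\frac94\eta I\preceq I/8$. Write $X'=\mathbf B^{1/4}X\mathbf B^{1/4}$, and define $Y'$ likewise. By Cauchy–Schwarz,
$$|\mathbb E\langle Y',VX'V^\top\rangle_F|=|\mathbb E\langle Y'V,VX'\rangle_F|\le\tfrac18\|X'\|_F\|Y'\|_F.$$
In terms of the $2\times2$ blocks $X_{ij}$ and $Y_{ij}$, it follows that
$$|\langle Y,\Psi_kX\rangle_F|\le\sum_{i,j}\Big(\sigma_i\sigma_j+\frac{\sqrt{\nu_i\nu_j}}8\Big)\frac{\|X_{ij}\|_F^2+\|Y_{ij}\|_F^2}2.$$
Each coefficient is at most $1-\gamma$, because $\sigma_i\sigma_j\le1-\gamma-(\nu_i+\nu_j)/16$. This proves Step 1.

*Step 2: averaging over buffers.* Define a norm $\|\cdot\|_*$ in the same way from $A$, with inner product $\langle\cdot,\cdot\rangle_*$, and let $G$ be the corresponding weight. The square root is operator monotone, so $e^{-\delta/2}G\preceq G_k\preceq e^{\delta/2}G$. Taking tensor squares shows that $\|X\|_{(k)}^2=\langle X,P_kX\rangle_*$ for a self-adjoint $P_k$ with spectrum in $[e^{-\delta},e^\delta]$.

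For complex $X$, Cauchy–Schwarz and Step 1 give
$$\begin{aligned}|\langle X,\Psi_k^DX\rangle_*|&\le(1-\gamma)^D\langle X,P_k^{-1}X\rangle_*^{1/2}\langle X,P_kX\rangle_*^{1/2}\\&\le\tfrac12(1-\gamma)^D\langle X,(P_k+P_k^{-1})X\rangle_*\le(1-\gamma)^D\cosh\delta\,\|X\|_*^2.\end{aligned}$$
The last two steps are Kantorovich's inequality. The inner product is the same for all buffers, so the bound passes to their average $\Phi$. Now take $X$ to be an eigenvector of $\Phi$. ∎

### A.4 Proof of Theorem 2(b)

Let $B=A_1$ and $H=(\mathbb EB^{-1})^{-1}$. Then $e^{-\delta}A\preceq H\preceq e^\delta A$. The form $Q(z)=\|z\|_H^2-\|z\|_B^2$ has mean zero at every fixed $z$, and
$$|Q(z)-Q(z')|\le C\delta\|z-z'\|_H\|z+z'\|_H.$$
Compare $z_D^B$ with the deterministic vector $\bar z=F(H)^Dz_0$. By telescoping,
$$z_D^B-\bar z=\sum_{t<D}F(H)^{D-1-t}\{F(B)-F(H)\}z_t^B.$$
Lemma 1, (A.1) and Cauchy–Schwarz give $\mathbb E\|z_D^B-\bar z\|_H\le C\delta\sqrt{D\mathcal D}$. Both vectors have norm at most $C\|z_0\|_H$. Therefore
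$$\mathbb EQ(z_D^B)=\mathbb E\{Q(z_D^B)-Q(\bar z)\}\le C\delta^2\sqrt{D\mathcal D}\,\|z_0\|_H.$$
Lemma 2 now yields
$$\begin{aligned}\mathbb E\|z_D\|_H^2&=\mathbb E\|z_D^B\|_B^2+\mathbb EQ(z_D^B)+\mathbb E\|r_D\|_H^2\\&\le(1-\gamma)^D\|z_0\|_H^2-\tfrac14\mathcal D+C\delta^2\sqrt{D\mathcal D}\,\|z_0\|_H\\&\le\{(1-\gamma)^D+C\delta^4D\}\|z_0\|_H^2.\end{aligned}$$
Iterating over the independent visits proves the claim. ∎

### A.5 Proof of Theorem 2(c)

Work in the basis of (A4), so that $\Lambda=\mathbb EA_1=\operatorname{diag}(\lambda_i)$. We shall choose $\Lambda'=\operatorname{diag}(\lambda_i')$ with $|\lambda_i'-\lambda_i|\le C\delta^2\lambda_i$ and show that a visit contracts $\mathbb E\|z\|_{\Lambda'}^2$. Since $\delta^2\le c$, each $\lambda_i'$ lies in $[\gamma^2,1/2]$. The norms defined by $\Lambda$, $\Lambda'$ and $A_1$ are equivalent up to absolute constants.

By Lemma 2,
$$\mathbb E\|z_D\|_{\Lambda'}^2\le\mathbb E\|F(A_1)^Dz_0\|_{\Lambda'}^2+C\eta\mathcal D(z_0).\tag{A.2}$$
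The right side is a quadratic form in $z_0$ that is invariant under sign changes, so it splits over coordinates. We may therefore take $z_0$ to be a vector $z\in\mathbb R^2$ placed in coordinate $i$. Write $\lambda=\lambda_i$ and $m=\min(D,1/\lambda)$, and normalize $\|z\|_\lambda=1$.

Define a probability measure $\chi$ by $\int f\,d\chi=\mathbb E\{f(A_1)\}_{ii}$. Then
$$\int\nu\,d\chi=\lambda,\qquad\int\frac{d\chi}\nu\le\frac C\lambda,\qquad\int\frac{(\nu-\lambda)^2}\nu\,d\chi\le C\delta^2\lambda.\tag{A.3}$$
The last integral equals $\mathbb E\{(A_1-\Lambda)A_1^{-1}(A_1-\Lambda)\}_{ii}$, and both inequalities follow from $e^{-2\delta}\Lambda\preceq A_1\preceq e^{2\delta}\Lambda$. By (A4), the mean of $F(A_1)^Dz_0$ is supported on coordinate $i$. There it equals $\bar Fz$, where $\bar F=\int F(\nu)^Dd\chi$.

Put $b=(1,1)^\top$, $a=b/(1+\gamma)$ and $g=(1,\gamma)^\top$. For $\nu\in[\gamma^2,1/2]$, formula (3.1) gives
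$$F(\nu)-F(\lambda)=-(\nu-\lambda)ba^\top,\qquad\{I-F(\nu)\}g=\nu b,\qquad a^\top g=1,$$
$$\|g\|_\nu\le\sqrt2,\qquad\|b\|_\nu\le C\nu^{-1/2},\qquad|a^\top z|\le C\|z\|_\nu,\qquad\|F(\nu)-I\|_\nu\le C\sqrt\nu.$$
Lemma 1 gives $\sum_{t<D}\|F(\lambda)^t\|_\lambda\le Cm$. With $y_t(\nu)=a^\top F(\nu)^tz$, telescoping in either order gives
$$\{F(\lambda)^t-F(\nu)^t\}z=(\nu-\lambda)\sum_{j<t}F(\nu)^{t-1-j}b\,y_j(\lambda)=(\nu-\lambda)\sum_{j<t}F(\lambda)^{t-1-j}b\,y_j(\nu).\tag{A.4}$$

*Step 1: fluctuations.* The first form of (A.4) has $\nu$-norm at most $Cm|\nu-\lambda|\nu^{-1/2}$. By the spectral theorem and (A.3), the variance of $F(A_1)^Dz_0$ in the norm $\|\cdot\|_{\Lambda'}$ is at most
$$C\int\|\{F(\nu)^D-F(\lambda)^D\}z\|_\nu^2\,d\chi\le C\delta^2\lambda m^2.\tag{A.5}$$
Writing $z=(x,w)$, Lemma 1 and (A.3) also give
$$\mathcal D\le\int\nu\sum_{t<D}y_t(\nu)^2d\chi\le C\int\min(D,1/\nu)(\nu x^2+w^2)\,d\chi\le C\lambda m.\tag{A.6}$$

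*Step 2: the mean.* We claim that $\lambda'=\lambda_i'$ can be chosen so that
$$\|\bar F-F(\lambda')^D\|_\lambda\le C\delta^2\lambda m^2.\tag{A.7}$$
By the second form of (A.4),
$$\bar Fz=F(\lambda)^Dz-\sum_{t<D}F(\lambda)^{D-1-t}b\,f_t(z),\qquad f_t(z)=\int(\nu-\lambda)y_t(\nu)\,d\chi.\tag{A.8}$$
The partial sums $\sum_{j<t}a^\top F(\nu)^jb=\{1-a^\top F(\nu)^tg\}/\nu$ are bounded by $C/\nu$. The sequence $y_j(\lambda)$, $j<D$, has total variation at most $Cm\sqrt\lambda$. Summation by parts in the first form of (A.4) therefore gives
$$|y_t(\nu)-y_t(\lambda)|\le C\frac{|\nu-\lambda|}\nu\big(|a^\top z|+m\sqrt\lambda\big).$$
Since $\int(\nu-\lambda)d\chi=0$, we may subtract $y_t(\lambda)$ inside $f_t$. By (A.3) and homogeneity, every $v\in\mathbb R^2$ then satisfies
$$|f_t(v)|\le C\delta^2\lambda\big(|a^\top v|+m\sqrt\lambda\,\|v\|_\lambda\big).\tag{A.9}$$

If $\lambda D^2>1$, then $m\sqrt\lambda\ge1$. In this case (A.8) and (A.9) give (A.7) with $\lambda'=\lambda$.

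If $\lambda D^2\le1$, then $m=D$, and we set
$$\lambda'=\lambda+D^{-1}\sum_{t<D}f_t(g).$$
By (A.9), $|\lambda'-\lambda|\le C\delta^2\lambda$. Applying (A.9) to $z-(a^\top z)g$ gives $f_t(z)=f_t(g)a^\top z+O(\delta^2\lambda^{3/2}D)$. Also $\|F(\lambda)^jb-b\|_\lambda\le CD$ for $j\le D$. Thus, in the $\lambda$-norm,
$$\bar Fz=F(\lambda)^Dz-D(\lambda'-\lambda)b\,a^\top z+O(\delta^2\lambda D^2).$$
The vector $F(\lambda')^Dz$ has the same expansion. This follows from the second form of (A.4) and $y_t(\lambda')=a^\top z+O(D\sqrt\lambda)$. So (A.7) holds in both cases.

*Step 3: conclusion.* Since $\gamma D\le1$ and $\lambda m=\min(\lambda D,1)$, Lemma 1 gives
$$\|F(\lambda')^D\|_{\lambda'}^2\le e^{-\gamma D}e^{-\lambda'D/8}\le e^{-\gamma D}-c_1\lambda m$$
for an absolute $c_1>0$. Split the first term of (A.2) into squared mean and variance, and apply (A.5)–(A.7). As $m\le D$,
$$\mathbb E\|z_D\|_{\Lambda'}^2\le\{e^{-\gamma D}-(c_1-C\delta^2D-C\eta)\lambda m\}\|z\|_{\lambda'}^2.$$
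Here $c_1$ and $C$ do not depend on $\eta$. Taking $\eta$ and $\delta^2D$ small proves (c).

For the first consequence in Theorem 2, use (a) when $\gamma D\ge\sqrt\gamma$ and (b) otherwise. For the second, use (a) when $\gamma D\ge1/D$ and (c) otherwise. ∎

### A.6 Proof of Theorem 3

We use two standard facts (Bai and Silverstein, 2010). Take the sample second-moment matrix of $N_0$ standard Gaussian vectors, with $p/N_0\to s^2<1$. Its empirical spectral distribution converges in probability to the Marchenko–Pastur law, which has mean $1$, variance $s^2$ and support $[(1-s)^2,(1+s)^2]$. Its extreme eigenvalues converge in probability to the ends of that interval. Together with a chi-squared tail bound, these facts show that a buffer is regular with probability tending to one.

*Part (a).* Regularity gives (A1) with $A=\alpha\Sigma$ and $\delta=3s$. Condition (A4) holds in an eigenbasis of $\Sigma$. After whitening by the buffer's own Hessian, each observation has squared norm at most $3p$. Sampling without replacement then gives $\mathbb EW^2\preceq(3p/n)I$, so (A2) holds when $C_0$ is large. Theorem 2 applies.

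For the lower bounds, put $\varepsilon=1/\tau(D)$ and use the coordinates $(x,Dw)$.

**Lemma 3.** *If $\varepsilon\le1$ and $\|D^2B\|\le20$, then in operator norm*
$$F(B)^D=\exp\begin{pmatrix}0&I\\-D^2B&0\end{pmatrix}+O(\varepsilon).$$

*Proof.* With $d=(w-\gamma x)/(1+\gamma)$, a step adds $d-By$ to $x$ and $-\gamma d-By$ to $w$. Hence $F(B)=I+\mathcal G/D+O(\varepsilon/D)$, where $\mathcal G$ is the displayed generator. Since $\|\mathcal G\|\le20$, this equals $e^{\mathcal G/D}+O(\varepsilon/D)$. Telescope the $D$-th power. ∎

*Part (b).* The hypothesis says $\varepsilon\le cs^2$, which implies $\lambda\in[2\gamma^2,1/4]$. Given the buffers, the mean of $z_t$ follows the dynamics without mini-batch noise. By Jensen's inequality, it suffices to treat those dynamics.

We first solve a two-dimensional problem. Let $h>0$ be such that $h^2$ has the Marchenko–Pastur law, so that $0.9\le h\le1.1$. Put $R=F(\lambda h^2)^D$. By Lemma 3,
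$$R=\cos\frac{\pi h}2\,I+\sin\frac{\pi h}2\,J(h)+O(\varepsilon),\qquad J(h)=\begin{pmatrix}0&2/(\pi h)\\-\pi h/2&0\end{pmatrix}.$$
For small $\varepsilon$ we can thus write $R=uI+v\tilde J$, where
$$\operatorname{tr}\tilde J=0,\quad\det\tilde J=1,\quad\tilde J=J(h)+O(\varepsilon),\quad v^2\ge\tfrac12,\quad u^2+v^2=1+O(\varepsilon).$$
In particular, $R$ has no real eigenvector.

Let $\rho$ be the spectral radius of $X\mapsto\mathbb ERXR^\top$ on symmetric $2\times2$ matrices. This map preserves the positive semidefinite cone. By the Perron–Frobenius theorem for cones, it has an eigenvector $X_0\succeq0$ with eigenvalue $\rho$. If $X_0$ had rank one, its range would be invariant under $R$ almost surely. Hence $X_0\succ0$.

Put $\hat J=X_0^{-1/2}\tilde JX_0^{1/2}$. Multiplying the eigenvalue equation by $X_0^{-1}$ and taking the trace gives
$$2\rho=\mathbb E\|uI+v\hat J\|_F^2=2\mathbb E(u^2+v^2)+\mathbb Ev^2\big(\|\hat J\|_F^2-2\big).$$
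Here $\|\hat J\|_F^2\ge2$, because $\det\hat J=1$. Let primes denote an independent copy. The trace of a product is unchanged by conjugation, so
$$\mathbb E\|\hat J\|_F^2\ge\mathbb E|\operatorname{tr}(\tilde J\tilde J')|=2+\mathbb E\frac{(h-h')^2}{hh'}+O(\varepsilon)\ge2+\frac{s^2}3-C\varepsilon.$$
The last step uses $\mathbb E(h^2-h'^2)^2=2s^2$ and $hh'(h+h')^2\le6$. Therefore
$$\rho\ge1+s^2/12-C\varepsilon\ge1+s^2/20.$$

Now let $P$ project onto the $\lambda$-eigenspace of $A$. The law of $A_1$ is invariant under orthogonal maps of that eigenspace, including $-I$. Consequently $\Phi(X_0\otimes P)$ equals $X_1\otimes P$, for some $2\times2$ matrix $X_1$, plus a positive semidefinite matrix supported on the complement.

The entries of $X_1$ are fixed linear combinations of terms
$$\mathbb E\operatorname{tr}\{Pf_1(A_1)Pf_2(A_1)\}/\operatorname{tr}P,$$
where $f_1$ and $f_2$ are polynomials. All these matrices are bounded, and $I-P$ has rank $o(p)$. Also, $A_1$ differs by rank $o(p)$ from $\lambda$ times the whitened sample matrix. The Marchenko–Pastur theorem thus gives $X_1\to\mathbb ERX_0R^\top=\rho X_0$. Hence
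$$\Phi(X_0\otimes P)\succeq\{\rho-o(1)\}X_0\otimes P.$$
Since $\Phi$ preserves the semidefinite order, iteration gives $\varrho\ge\rho-o(1)$.

*Part (c).* The same cone argument gives $Y_0\succ0$ with $\mathbb ER^\top Y_0R=\rho Y_0$. Let $\mathcal V(z)=z^\top(Y_0\otimes I)z$. The law of $A_1$ is now orthogonally invariant. So for every polynomial $f$, uniformly over deterministic unit vectors $v_1,v_2$,
$$v_1^\top f(A_1)v_2-(v_1^\top v_2)\,\mathbb Ef(\lambda h^2)\to0\quad\text{in probability}.$$
It follows that $\mathcal V(F(A_1)^Dz)/\mathcal V(z)\to\rho$ in probability, uniformly over deterministic $z\ne0$.

This ratio is bounded above and away from zero uniformly in $p$, since $\det F(\nu)=\beta(1-\nu)$ and $\nu\le1/2$. For large $p$, the increments of $\log\mathcal V(z_{kD})$ are therefore bounded, with conditional mean at least $\frac12\log\rho>0$. The strong law for bounded martingale differences completes the proof. ∎

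### A.7 Proof of Theorem 4

Conditions (A1) and (A2) were verified in Appendix A.6, so part (a) is Theorem 1 with $\delta=3s$.

Part (b) uses a combination resonance, in which two frequencies add up to the driving frequency (Yakubovich and Starzhinskii, 1975). Jensen's inequality again removes the mini-batch noise. By the choice of $C_0$ and $c$, we may assume that $s$ and $\varepsilon/s$ are below any given absolute constant. Let
$$\omega=10^{-3},\qquad\Omega=\operatorname{diag}(\pi-\omega,\omega,\dots,\omega),\qquad\alpha\Sigma=\Omega^2/D^2.$$
This $\Sigma$ is admissible. Write $D^2A_k=\Omega(I+\Delta_k)\Omega$, where $\|\Delta_k\|\le4s$.

By Lemma 3, one pass through both buffers is within $O(\varepsilon)$ of the time-$2$ flow of
$$\ddot x=-\Omega\{I+\Delta(t)\}\Omega x,$$
where $\Delta(t)=\Delta_k$ on $[k-1,k)$. Put $\zeta=\Omega^{1/2}x+i\Omega^{-1/2}\dot x$ and $\xi=e^{i\Omega t}\zeta$. Then
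$$\dot\xi=-\tfrac i2e^{i\Omega t}\Omega^{1/2}\Delta(t)\Omega^{1/2}\big(e^{-i\Omega t}\xi+e^{i\Omega t}\bar\xi\big).$$
In the coordinates $(\zeta,\bar\zeta)$, the pass matrix is therefore
$$U(I+\mathcal K)+O(s^2+\varepsilon),\qquad U=\operatorname{diag}(e^{-2i\Omega},e^{2i\Omega}).$$
Here $\mathcal K=O(s)$ is the integral over $[0,2]$ of the coefficient matrix of the system for $(\xi,\bar\xi)$.

The only eigenvalues of $U$ are $e^{\pm2i\omega}$. The eigenspace for $e^{2i\omega}$ has coordinates $(\zeta_1,\bar\zeta_2,\dots,\bar\zeta_p)$. Using $\int_0^1e^{i\pi t}dt=2i/\pi$, the corresponding diagonal block of $\mathcal K$ is $\mathcal H+\mathcal S$, where
$$\mathcal H=\begin{pmatrix}0&u^\top\\u&0\end{pmatrix},\qquad u_j=\frac{\sqrt{\omega(\pi-\omega)}}\pi(\Delta_1-\Delta_2)_{1j}\quad(j\ge2),$$
$$\mathcal S=\tfrac i2\operatorname{diag}\big\{-(\pi-\omega)(\Delta_1+\Delta_2)_{11},\ \omega(\Delta_1+\Delta_2)_{2:p,\,2:p}\big\}.$$
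The other diagonal block is the complex conjugate of this one.

By the law of large numbers, $(\Delta_k)_{11}\to0$ and $\sum_{j\ge2}(\Delta_1-\Delta_2)_{1j}^2\to2s^2$ in probability. For the second limit, condition on the first coordinate of every observation; the entries are then independent centered Gaussians. Conditioning on regularity does not affect these limits. So with probability tending to one,
$$|u|\ge s/40,\qquad\|\mathcal S\|\le s/250.$$

The two eigenvalues of $U$ are a fixed distance apart. Hence there is a block off-diagonal $Z=O(s)$ such that $UZ-ZU$ cancels the off-diagonal blocks of $U\mathcal K$. After conjugation by $I+Z$, the pass matrix lies within $s/250+O(s^2+\varepsilon)<|u|/2$ of the normal matrix
$$\operatorname{diag}\{e^{2i\omega}(I+\mathcal H),\ e^{-2i\omega}(I+\mathcal H)\}.$$
This matrix has the eigenvalue $e^{2i\omega}(1+|u|)$, at distance at least $|u|$ from all its other eigenvalues. By the Bauer–Fike theorem and continuity of eigenvalues, the pass matrix has an eigenvalue within $|u|/2$ of that one. More precisely, the distance is at most $s/250+O(s^2+\varepsilon)$.

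It remains to reach the stated constant. The matrix $\mathcal S$ is skew-Hermitian, so it does not move the modulus to first order, but we can also remove its effect directly. The argument above holds for every fixed $\omega\le10^{-3}$, and for $\omega=10^{-3}$ it gives the modulus bound $1+s/50$. A pass consists of two visits, so $\varrho$ is at least this modulus, and $\varrho\ge1+s/50>1$.

To obtain $1+s/40$, run the same argument with $\omega=1/400$. Then $|u|/s\to\sqrt{2\omega(\pi-\omega)}/\pi>0.039$ and $\|\mathcal S\|\le4\omega s=0.01s$. For small $s$ and $\varepsilon/s$, the total perturbation is at most $0.014s<|u|/2$. The pass matrix then has an eigenvalue of modulus at least $1+0.039s-0.014s=1+s/40$. ∎
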